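\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\rc}{r_{\mathrm{count}}}
\newcommand{\rf}{r_{\mathrm{full}}}

\begin{document}
\title{Class Prior Estimation under Dataset Shift: Easy Only under Prior Probability Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Class Prior Estimation under Dataset Shift}
\institute{}
\maketitle

\begin{abstract}
We show that prior probability shift is essentially the only type of dataset shift under which the target class priors can be recovered from the counts of an imperfect classifier. Access to the raw covariates does not help until the sample is almost as large as the covariate space. More precisely, consider any shift assumption that is unaffected by irrelevant covariates and by renaming covariate values, and require tolerance of slight misspecification. We prove that the sample size needed on $k$ covariate values is bounded, of exact order $k/\log k$, or infinite. Under two mild conditions the bounded case characterises prior probability shift. For a large family of exactly satisfied assumptions we also determine the minimax rate.
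\end{abstract}

\section{Introduction}

Class prior estimation, or quantification, is the task of estimating the class probabilities of a target distribution from unlabelled target data and labelled source data. It requires an assumption on how the two distributions are related. Many such assumptions are in use (Moreno-Torres et al.~\cite{Moreno}; Tasche \cite{Tasche23}), among them prior probability shift, covariate shift, covariate shift with posterior drift (Scott \cite{Scott}) and factorizable joint shift (He et al.~\cite{He}).

A main reason for studying quantification separately is the expectation that it is easier than classification (Esuli et al.~\cite{Esuli}). Under prior probability shift this is so. The `adjusted count' (Gart and Buck \cite{Gart}; Forman \cite{Forman}) turns any classifier with an invertible confusion matrix into an estimator whose accuracy does not depend on the size of the covariate space (Lipton et al.~\cite{Lipton}; Vaz et al.~\cite{Vaz}).

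Tasche \cite{Tasche22} traced this advantage to the \emph{robustness} of prior probability shift: the assumption survives every reduction of the covariates. He proved that covariate shift survives, for all absolutely continuous targets, only those reductions which are statistically sufficient. This leaves two questions. Which other assumptions are as convenient as prior probability shift? And where counting fails, can a different estimator succeed with a comparable amount of data?

We answer both questions by treating the shift assumption itself as the unknown.
\begin{itemize}
\item \emph{Counting.} If the target priors can be computed from the counts for just one imperfect confusion matrix, then the shift is prior probability shift (Theorem~\ref{th:rigid}). Two side conditions are needed: the assumption lets the priors vary, and it is not destroyed when source and target undergo the same sample selection. There is also a version for approximately correct counting.
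\item \emph{Arbitrary estimators.} Let the covariates take about $k$ values, and let the assumption hold up to an arbitrarily small fixed error. With $o(k/\log k)$ observations, no estimator has a smaller limiting worst-case error than the best function of the counts. With a large multiple of $k/\log k$ observations, the error comes as close as desired to that for infinite samples (Theorem~\ref{th:plateau}).
\item \emph{Classification of the assumptions.} Hence there are exactly three sample complexities: bounded, of order $k/\log k$, and infinite. Under the side conditions, the first belongs to prior probability shift alone (Theorem~\ref{th:main}, the main result).
\end{itemize}
Learning an unrestricted posterior on $k$ points takes of the order of $k$ observations. In this setting, therefore, quantification saves at most a logarithmic factor under every other assumption.

Section~\ref{se:setting} fixes the setting. Section~\ref{se:rigid} treats counting at population level, and Section~\ref{se:main} treats samples and contains the main result. In Section~\ref{se:exact} we remove the allowance for misspecification. Section~\ref{se:discuss} comments on the hypotheses and on earlier work, and Section~\ref{se:conc} concludes.

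\section{Assumptions and Notation}
\label{se:setting}

We write $[J]=\{1,\ldots,J\}$ and $\Delta_J$ for the set of probability vectors in $\mathbb{R}^J$. The symbol $|\cdot|$ denotes the $\ell^1$-norm of a vector or matrix and the total variation norm of a signed measure, while $\|\cdot\|$ is the maximum norm. The total variation distance of two laws, half the norm of their difference, is abbreviated TV. Positive constants $c,C$ may change from line to line. They never depend on $n$ or $k$.

\subsection{Shift Assumptions}

There are $K\ge2$ classes. A \emph{pair} $(P,Q)$ consists of a source and a target distribution of $(X,Y)$ on $\X\times[K]$. The measurable space $\X$ may vary from pair to pair, and the pair is \emph{finite} if $\X$ is finite. We put
\[
P_y=P[X\in\cdot\,,Y=y],\qquad Q_y=Q[X\in\cdot\,,Y=y],\qquad q(Q)=\bigl(Q[Y=y]\bigr)_{y\in[K]},
\]
and denote the covariate distributions by $P_X$ and $Q_X$.

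\begin{assumption}\label{as:model}
$\M$ is a \emph{shift assumption}, i.e.\ a class of pairs (its \emph{members}) which is closed under the following operations:
\begin{itemize}
\item[(i)] appending a finite-valued covariate whose conditional distribution given $(X,Y)$ depends on $X$ only and is the same under $P$ and $Q$;
\item[(ii)] for finite pairs, renaming the points of $\X$, and adding or removing points that are null under both distributions.
\end{itemize}
\end{assumption}

\emph{Interpretation.} A covariate as in (i) carries no additional information on the class or the domain. Condition (ii) says that $\M$ does not refer to a geometry on $\X$. No parametric form, convexity or closedness is required.

\begin{definition}\label{de:props}
A shift assumption $\M$ is called
\begin{itemize}
\item \emph{robust} if it is closed under replacing $X$ by a measurable function of $X$;
\item \emph{flexible} if for every member $(P,Q)$ with linearly independent $P_1,\ldots,P_K$ there are members $(P,Q')$ with $q(Q')\ne q(Q)$ and $|Q'_X-Q_X|$ arbitrarily small;
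\item \emph{selection-stable} if $(sP,sQ)\in\M$ whenever $(P,Q)\in\M$ and $s:\X\times[K]\to[\frac12,\frac32]$ is a probability density under both $P$ and $Q$.
\end{itemize}
\end{definition}
Every assumption that restricts only the importance weights $dQ/dP$ is selection-stable, because $s$ cancels from them.

\begin{example}\label{ex:models}
Prior probability shift means $Q_y=a_yP_y$ for constants $a_y$. Covariate shift with an absolutely continuous target means $Q_y=hP_y$ for a function $h$ of $x$. Factorizable joint shift means $Q_y=a_yhP_y$, where we take $a_y>0$. All three are flexible and selection-stable.

Now fix $B>1$ and a smooth map $F:\Delta_K\to\Delta_K$. Let $\M_{F,B}$ consist of the pairs with $Q_X\le BP_X$ whose target posterior is $F$ applied to the source posterior. With bounded density ratio, this family covers covariate shift, factorizable joint shift with prescribed factors $a_y$, and posterior drift with a prescribed smooth link. \qed
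\end{example}

\subsection{Classifiers and Counts}

A (randomised) \emph{classifier} is a measurable map $\gamma:\X\to\Delta_J$, where $\gamma_z(x)$ is the probability of the output $z$. Its \emph{confusion matrix} is $(\int\gamma_z\,dP_y)_{z,y}$ and its \emph{counts} are $m=\int\gamma\,dQ_X$. As $J>K$ is allowed, binned scores and finite ensembles are included. By appending its output as a covariate, a classifier can be made deterministic without changing its confusion matrix or counts.

\begin{assumption}\label{as:matrix}
$M$ is a fixed $J\times K$ matrix of rank $K$ whose entries are non-negative and sum to one.
\end{assumption}

We call $M$ \emph{$\kappa$-attainable} for $P$ if it is the confusion matrix of a classifier with $\gamma_z\ge\kappa$ for all $z$, and \emph{attainable} if this holds for some $\kappa>0$. This formalises imperfection: the same confusion matrix could be achieved by a classifier which occasionally answers at random.

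A \emph{counting rule with error $\varepsilon$} is a map $\Psi:\Delta_J\to\mathbb{R}^K$ such that $\|\Psi(m)-q(Q)\|\le\varepsilon$ for all members and all classifiers with confusion matrix $M$. No regularity of $\Psi$ is assumed. We measure the distance of a pair from the mixture model and from prior probability shift, respectively, by
\[
D(P,Q)=\min_{a\in\mathbb{R}^K}\Bigl|Q_X-\sum_y a_yP_y\Bigr|,\qquad
D^*(P,Q)=\max_y\,\min_{a_y\in\mathbb{R}}|Q_y-a_yP_y|.
\]
Both are at most one. With $p$ the vector of column sums of $M$, the adjusted count is $q^{\mathrm{AC}}=\mathrm{diag}(p)(M^\top M)^{-1}M^\top m$. The minimisers in $D^*$ satisfy $|m-Ma|\le KD^*$ and $|q_y-a_yp_y|\le D^*$. Hence
\begin{equation}\label{eq:AC}
\|q^{\mathrm{AC}}-q(Q)\|\le C_M\,D^*(P,Q).
\end{equation}

\subsection{Samples}
\label{se:samples}

A \emph{triple} $(P,Q,g)$ is a finite member together with a deterministic classifier $g:\X\to[J]$ that has confusion matrix $M$. Whenever samples are considered, we suppose that a triple exists. On the space $\X_k=[J]\times[k]$, $k\ge2$, the classifier is always the first coordinate.

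An estimator $\widehat q$, possibly randomised, knows $\M$ and $M$. It receives $n$ observations from a distribution $\widetilde P$ on $\X_k\times[K]$ and $n$ observations from a distribution $\widetilde Q_X$ on $\X_k$, all independent. Define
\[
R(n,k,\delta)=\inf_{\widehat q}\,\sup E\|\widehat q-q(Q)\|,\qquad
n(k,\varepsilon,\delta)=\inf\{n:R(n,k,\delta)\le\varepsilon\}.
\]
The supremum is over all triples on $\X_k$ and all sampling distributions with $|\widetilde P-P|+|\widetilde Q_X-Q_X|\le\delta$. Thus $\delta$ is the permitted misspecification.

\emph{Arrays and profiles.} The observable part of a triple is its \emph{array} $(v_x)_{x\in\X}$. Here $v_x$ is the $J\times(K+1)$ matrix whose row $g(x)$ is
\[
\bigl(P_1\{x\},\ldots,P_K\{x\},Q_X\{x\}\bigr)
\]
and whose other rows vanish. Note that $\sum_xv_x=(M,m)$. More generally, an array is any finite family of non-negative matrices of this size with at most one non-zero row each. Its \emph{profile} $\mu$ is the measure which puts mass $|v_x|$ at $u_x=v_x/|v_x|$ for each $v_x\neq0$. It lives on the simplex $\mathbb{S}$ of non-negative matrices of norm one, and is a version of Blackwell's standard measure \cite{Blackwell}. The profile of a triple has total mass two.

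A \emph{splitting} of an array on $\X_k$ replaces each $v_x$ by multiples of $v_x$ that sum to $v_x$. The parts are placed at distinct points, a part with non-zero row $z$ in $\{z\}\times[k]$, and the remaining points are null. By Assumption~\ref{as:model}, a splitting of the array of a triple is the array of a triple with the same target priors.

\emph{Two standard facts.} The \emph{Poisson data at intensity $\nu$} of an array are independent Poisson variables whose means are the entries of the matrices $\nu v_x$.
\begin{itemize}
\item[(F1)] The two samples of size $n$ can be generated from Poisson data at intensity $2n$, and Poisson data at intensity $n/2$ from the two samples. Each simulation fails with probability at most $2e^{-n/6}$.
\item[(F2)] Suppose that two random choices of a triple and its sampling distributions have fixed target priors $q$ and $q'$, and that the resulting laws of the data are at TV distance at most $\tau$. Then $R\ge\frac12(1-\tau)\|q-q'\|$.
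\end{itemize}

\section{Only Prior Probability Shift is Robust}
\label{se:rigid}

Unless the target is a mixture of the source classes, classifiers with the same confusion matrix produce a whole ball of different counts.

\begin{lemma}\label{le:ball}
Let $\gamma\ge\kappa>0$ be a classifier for $(P,Q)$ with confusion matrix $M$ and counts $m$, and put $D=D(P,Q)$. Then $|m-Ma|\le D$ for some $a\in\mathbb{R}^K$. Moreover, if $e\in\mathbb{R}^J$ satisfies $\sum_ze_z=0$ and $\|e\|<\kappa D$, then some classifier for $(P,Q)$ has confusion matrix $M$ and counts $m+e$.
\end{lemma}
\begin{proof}
The first claim follows from $m-Ma=\int\gamma\,d(Q_X-\sum_ya_yP_y)$. For the second, the Hahn--Banach theorem in $L^1(P_X+Q_X)$ gives a measurable $h$ with values in $[-1,1]$ such that $\int h\,dP_y=0$ for all $y$ and $\int h\,dQ_X=D$. The classifier $\gamma+he/D$ is as required. \qed
\end{proof}

Sample selection converts a change within one class into a visible departure from the mixture model.

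\begin{lemma}\label{le:signs}
Let $\M$ be selection-stable and $(P,Q)\in\M$. Append independent fair signs $\xi_1,\ldots,\xi_K$ as covariates and apply the selection $s=1+\xi_Y/2$. The resulting member $(P^\circ,Q^\circ)$ has the same target priors, classifiers that ignore the signs keep their confusion matrices, and $D(P^\circ,Q^\circ)\ge D^*(P,Q)/2$.
\end{lemma}
\begin{proof}
The distributions of $(X,Y)$ are unchanged, which gives the first two claims. For $a\in\mathbb{R}^K$ put $S_\xi=\sum_j(1+\xi_j/2)(Q_j-a_jP_j)$. Then for every $y$,
\[
\Bigl|Q^\circ_X-\sum_ja_jP^\circ_j\Bigr|=E|S_\xi|\ge\bigl|E[\xi_yS_\xi]\bigr|=\tfrac12|Q_y-a_yP_y|.
\]
This implies the third claim. \qed
\end{proof}

\begin{theorem}\label{th:rigid}
Under Assumptions~\ref{as:model} and~\ref{as:matrix}, suppose that there is a counting rule with error $\varepsilon\ge0$.
\begin{itemize}
\item[(i)] Let $\kappa,t>0$. Consider the members for which $M$ is $\kappa$-attainable and $D(P,Q)>t$. Their target priors can be covered by at most $Ct^{-(K-1)}$ closed balls of radius $2\varepsilon$, where $C$ depends only on $J$ and $\kappa$. If $\M$ is selection-stable, the same holds with $D^*$ in place of $D$.
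\item[(ii)] Let $\varepsilon=0$ and let $\M$ be flexible. Then $D(P,Q)=0$ for every member for which $M$ is attainable. If $\M$ is also selection-stable, every such member is related by prior probability shift.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Take finitely many such members whose priors are pairwise more than $2\varepsilon$ apart. Let $D_i$ be their values of $D$, and $m_i$ the counts of classifiers that witness $\kappa$-attainability. By Lemma~\ref{le:ball}, the ball
\[
B_i=\Bigl\{m_i+e:\ \sum_ze_z=0,\ \|e\|<\kappa D_i\Bigr\}
\]
lies in $\Delta_J$, and on $B_i$ the rule is within $\varepsilon$ of the $i$-th prior. Hence the balls are disjoint.

Let $V$ be the $(K-1)$-dimensional affine space of the vectors in the range of $M$ with coordinate sum one. Choose $a$ with $|m_i-Ma|\le D_i$. Adding to $Ma$ a suitable multiple of the probability vector $M(1,\ldots,1)^\top$ gives a point of $V$ within $\ell^1$-distance $2D_i$ of $m_i$. Since $J\kappa\le1$, all of $B_i$ is within $3D_i$ of $V$.

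The part of $\Delta_J$ within $3\tau$ of $V$ has $(J-1)$-dimensional volume at most $C\tau^{J-K}$. A ball with $\tau/2<D_i\le\tau$ has volume at least $c\tau^{J-1}$, so there are at most $C\tau^{-(K-1)}$ such balls. Summation over $\tau=1,\frac12,\frac14,\ldots$ with $\tau>t$ bounds the size of the family by $Ct^{-(K-1)}$. A family of maximal size provides the centres of the cover. The claim on $D^*$ follows from Lemma~\ref{le:signs}.

(ii) Let $\gamma\ge\kappa$ have confusion matrix $M$ and suppose $D=D(P,Q)>0$. As $M$ has rank $K$, the $P_y$ are linearly independent. So there is a member $(P,Q')$ with $q(Q')\ne q(Q)$ and $|Q'_X-Q_X|<\kappa D$. By Lemma~\ref{le:ball}, the counts $m'$ of $\gamma$ under $Q'$ are also the counts under $Q$ of some classifier with confusion matrix $M$. Thus $q(Q')=\Psi(m')=q(Q)$, a contradiction. For the last claim, apply this result to $(P^\circ,Q^\circ)$. \qed
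\end{proof}

In particular, the robustness observed by Tasche \cite{Tasche22} characterises prior probability shift. Say that $\M$ \emph{identifies the priors at $P$} if $Q_X$ determines $q(Q)$ among the members with source $P$. The matrix $M$ may be read as a source distribution on $[J]\times[K]$.

\begin{corollary}\label{co:robust}
Let $\M$ be robust, flexible and selection-stable. If $\M$ identifies the priors at the single source $M$, then every member for which $M$ is attainable is related by prior probability shift. If $\M$ identifies the priors whenever the $P_y$ are linearly independent, then all members with linearly independent $P_y$ are related by prior probability shift.
\end{corollary}
\begin{proof}
Append the output of a classifier with confusion matrix $M$ and drop $X$. This gives a member with source $M$, target covariate distribution $m$ and unchanged priors. Hence there is a counting rule with error zero, and Theorem~\ref{th:rigid} applies.

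If the $P_y$ are linearly independent, they remain so on some finite partition of $\X$. Report the cell of $x$ with probability $\frac12$, and a uniformly random cell otherwise. This randomisation is an invertible linear map, so the resulting confusion matrix has rank $K$. It is attainable, and the first claim applies. \qed
\end{proof}

\section{Shift Assumptions and Sample Size}
\label{se:main}

We now turn to arbitrary estimators. The first proposition shows that a reweighting of the covariate space which preserves the confusion matrix and the counts can be made invisible. The proof uses moment matching in the manner of Wu and Yang \cite{WuYang}. Only the sizes of the parts are randomised, and their directions $u_x$ stay fixed. This is why the construction respects every shift assumption.

\begin{proposition}\label{pr:hide}
Let $(v_x)$ and $(v'_x)$ be arrays such that each $v'_x$ is a positive multiple of $v_x\ne0$ and $\sum_xv_x=\sum_xv'_x$. There are $c>0$ and, for all large $k$, random splittings of the two arrays on $\X_k$ with the following property. The TV distance between the laws of their Poisson data tends to zero as $k\to\infty$, uniformly over intensities $\nu\le ck/\log k$.
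\end{proposition}
\begin{proof}
By thinning, it suffices to treat $\nu=ck/\log k$. Put $a_x=|v_x|$, $a'_x=|v'_x|$ and $\sigma_x=a_x-a'_x$, so that
\begin{equation}\label{eq:first}
\sum_x\sigma_xu_x=0.
\end{equation}

\emph{Step 1: Weights.} Let $L=\lceil\log_2k\rceil$ and $0<\ell_0\le\frac12$. On the set of \emph{levels} $\{\ell_0,2\}\cup\{1,4,9,\ldots,L^2\}$ define $w_\ell=\prod_{\ell'\ne\ell}\ell'/(\ell'-\ell)$. Lagrange interpolation at zero gives
\begin{equation}\label{eq:moments}
\sum_\ell w_\ell=1,\qquad\sum_\ell w_\ell\,\ell^j=0\quad(1\le j\le L+1).
\end{equation}
For $j\in[L]$ we have
\[
\prod_{i\in[L]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}=\frac{2\,L!^2}{(L-j)!\,(L+j)!}\le2.
\]
The two other factors of $w_{j^2}$ are at most $2\ell_0/j^2$ and $4/j^2$ in absolute value, so $|w_{j^2}|\le16\ell_0/j^4$. Also $|w_2|\le\ell_0\prod_{i\ge2}(1-2/i^2)^{-1}$. Hence, with an absolute constant $C_0$,
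\begin{equation}\label{eq:small}
\sum_{\ell\ne\ell_0}\ell\,|w_\ell|\le C_0\ell_0,\qquad 0<w_{\ell_0}\le1+C_0\ell_0.
\end{equation}
In particular $w^-=\sum_\ell(w_\ell)^-\le C_0\ell_0$. Fix $\ell_0$, independently of $k$, so small that $r_x=\min(a_x,a'_x)-|\sigma_x|w^-\ge0$ for all $x$. Put
\[
\beta_x(\ell)=(\sigma_xw_\ell)^++r_x\mathbf{1}_{\{\ell=\ell_0\}},\qquad
\beta'_x(\ell)=(\sigma_xw_\ell)^-+r_x\mathbf{1}_{\{\ell=\ell_0\}}.
\]
These non-negative weights sum over $\ell$ to $a_x$ and $a'_x$ respectively, and their difference is $\sigma_xw_\ell$.

\emph{Step 2: Independent points.} Let $\alpha=1/(16L)$. Independently for each point of $\{z\}\times[k]$, choose a type $x$ (among those for which $v_x$ has non-zero row $z$) and a level $\ell$ with probability $\nu\beta_x(\ell)/(k\alpha\ell)$. Give the point the Poisson mean matrix $\alpha\ell u_x$. With the remaining probability the point is null. The probabilities sum to at most $\nu\sum_xa_x/(k\alpha\ell_0)$, which is at most one for small $c$. Do the same with $\beta'$.

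At one point, the two probabilities of observing a matrix $N$ with $|N|=r+1\ge1$ differ by
\[
\frac\nu k\,A_r\sum_{x\text{ in row }z}\sigma_x\frac{u_x^N}{N!},\qquad
A_r=\sum_\ell w_\ell\,e^{-\alpha\ell}(\alpha\ell)^r,
\]
in multi-index notation. For $r=0$ this vanishes by \eqref{eq:first}. For $r\ge1$, expand the exponential and use \eqref{eq:moments}, \eqref{eq:small} and $\alpha\ell\le L/16$:
\[
\sum_{r\ge1}\frac{|A_r|}{r!}\le\sum_{j\ge1}\frac{2^j}{j!}\Bigl|\sum_\ell w_\ell(\alpha\ell)^j\Bigr|
\le C\sum_{j>L}\frac{(L/8)^j}{j!}\le C\,2^{-L}.
\]
Since $\sum_{|N|=r+1}u_x^N/N!=1/(r+1)!$, the TV distance at one point is at most $C2^{-L}\nu/k$. For all $Jk$ points together it is at most $C\nu2^{-L}\le C/\log k$.

\emph{Step 3: Exact totals.} Let $\Lambda_x$ be the sum of $\alpha\ell$ over the points of type $x$. By construction and \eqref{eq:small},
\[
E\Lambda_x=\nu a_x,\qquad \mathrm{var}\,\Lambda_x\le\nu\alpha\sum_\ell\ell\beta_x(\ell)\le C\nu\alpha.
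\]
So with probability tending to one all $\Lambda_x$ are positive. On this event, multiply the means of type $x$ by $\nu a_x/\Lambda_x$. The result is $\nu$ times a splitting of $(v_x)$. Otherwise use any fixed splitting.

The squared TV distance between independent Poisson families with means $(\lambda_i)$ and $(\lambda'_i)$ is bounded by their squared Hellinger distance, hence by $\sum_i(\sqrt{\lambda_i}-\sqrt{\lambda'_i})^2$. For our correction this sum equals
\[
\sum_x\bigl(\sqrt{\Lambda_x}-\sqrt{\nu a_x}\bigr)^2\le\sum_x\frac{(\Lambda_x-\nu a_x)^2}{\nu a_x},
\]
whose expectation is at most $C\alpha\to0$. The same argument applies to $(v'_x)$. \qed
\end{proof}

Conversely, the profile becomes visible at the same sample size.

\begin{proposition}\label{pr:estimate}
Let $f\in C^8(\mathbb{S})$. For all $n\ge1$ and $k\ge2$ there is an estimator $\widehat f$ such that, for all sampling distributions on $\X_k$ and their profile $\mu$,
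\[
E\Bigl|\widehat f-\int f\,d\mu\Bigr|\le C\Bigl(\frac1{\sqrt n}+\frac{k}{n\log k}\Bigr).
\]
\end{proposition}
\begin{proof}
By (F1) we may use Poisson data at intensity $\nu=n/2$, with output zero if the simulation fails. At a point $x$ we see a Poisson number $N$ of observations, with mean $\lambda=\nu|v_x|$. Record each observation as the matrix with a single one in the entry concerned. In random order, they are the first $N$ terms of an i.i.d.\ sequence with mean $u=u_x$, independent of $N$. It suffices to construct from them a statistic $W$ with
\begin{equation}\label{eq:W}
|EW-\lambda f(u)|\le C/\log k,\qquad\mathrm{var}\,W\le C(\lambda+\sqrt k).
\end{equation}
Indeed, the sum of these statistics over $\X_k$, divided by $\nu$, then has bias at most $Ck/(n\log k)$ and standard deviation at most $C(n^{-1/2}+k^{3/4}/n)$.

\emph{Step 1: A fixed number of observations.} Let $d$ run through $8,16,32,\ldots$. Divide the first $d$ terms of the sequence into eight equal blocks with means $\bar u_0,\ldots,\bar u_7$, and put
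\[
T_d=\sum_{r=0}^7\frac1{r!}f^{(r)}(\bar u_0)[\bar u_1-\bar u_0,\ldots,\bar u_r-\bar u_0],\qquad T_4=0.
\]
Then $|T_d|\le C$ and $E(T_d-f(u))^2\le C/d$. Given $\bar u_0$, the mean of $T_d$ is the Taylor polynomial of $f$ at $\bar u_0$, evaluated at $u$. Hence $|ET_d-f(u)|\le CE|\bar u_0-u|^8\le Cd^{-4}$. The numbers $b_d=E(T_d-T_{d/2})$ therefore satisfy $|b_d|\le Cd^{-4}$ and $\sum_db_d=f(u)$.

We take $W=\sum_d\omega_d(T_d-T_{d/2})$, with random weights $\omega_d$ that are independent of the i.i.d.\ sequence and vanish if $N<d$. Then $W$ is observable and
\begin{equation}\label{eq:bias}
|EW-\lambda f(u)|\le C\sum_dd^{-4}\,|E\omega_d-\lambda|.
\end{equation}
The simple weights $\omega_d^0=N\mathbf{1}_{\{N\ge d\}}$ have $|E\omega^0_d-\lambda|\le d$. They give $W^0=NT_d$ for the largest $d\le N$, and $W^0=0$ if $N<8$. Thus $E(W^0-\lambda f(u))^2\le C\lambda$. This proves \eqref{eq:W} for bounded $k$.

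\emph{Step 2: Better weights.} The Laguerre polynomials satisfy
\[
\bigl|\mathcal{L}_L^{(i)}(\lambda)\bigr|\le\binom{L+i}{L}e^{\lambda/2}\qquad(i,\lambda\ge0)
\]
(Abramowitz and Stegun \cite{AS}, 22.14.13), and their recurrence relations give $\lambda\mathcal{L}^{(2)}_L=\mathcal{L}_L^{(1)}-(L+1)\mathcal{L}^{(0)}_{L+1}$. For $L\ge1$ let $G=\mathcal{L}^{(2)}_L/\binom{L+2}{2}$ and $\rho(\lambda)=e^{-\lambda}G(\lambda)^2$. It follows that
\[
0\le\rho(\lambda)\le1,\qquad\lambda\rho(\lambda)\le4/L.
\]
Let $\varphi(j)$ be the $j$-th derivative of $G^2$ at zero, so that $E\varphi(N)=\rho(\lambda)$. We have $\varphi(0)=1$ and $\varphi(j)=0$ for $j>2L$. Moreover $|\varphi|\le16^L$, by Leibniz' rule and $|G^{(i)}(0)|=2\binom Li/((i+1)(i+2))\le2^L$.

Throw $N-1$ balls independently and uniformly into $d$ urns, with occupancies $N_1,\ldots,N_d$, and set
\[
\omega_d=N\prod_{i=1}^d\bigl(1-\varphi(N_i)\bigr)\qquad(\omega_d=0\text{ if }N=0).
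\]
This vanishes for $N\le d$, as some urn is then empty. The identity $E[NH(N-1)]=\lambda EH(N)$ and Poisson splitting give $E\omega_d=\lambda(1-\rho(\lambda/d))^d$. Hence
\begin{equation}\label{eq:omega}
|E\omega_d-\lambda|\le\lambda d\,\rho(\lambda/d)\le4d^2/L.
\end{equation}
Further, $\omega_d=\omega^0_d$ unless some $N_i\le2L$, and always $|\omega_d-\omega_d^0|\le2\cdot32^{Ld}N$. A Poisson variable with mean $\lambda/d$ is at most $2L$ with probability at most $4^Le^{-\lambda/(2d)}$. The same identity and a union bound now yield
\[
E(\omega_d-\omega^0_d)^2\le4\cdot32^{2Ld}\,\lambda d\,(1+2L+\lambda)\,4^Le^{-\lambda/(2d)}\le Ce^{C_1Ld}
\]
uniformly in $\lambda$, with an absolute constant $C_1$.

\emph{Step 3: Choice of parameters.} Let $k$ be large. For $d\le(\log k)^{1/3}$ use the weights of Step~2 with $L=\lfloor(\log k)/(4C_1d)\rfloor$. For larger $d$ use $\omega_d^0$. By \eqref{eq:bias} and \eqref{eq:omega} the bias is at most
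\[
C\sum_{d\le(\log k)^{1/3}}\frac{1}{d\log k}+C\sum_{d>(\log k)^{1/3}}d^{-3}\le\frac C{\log k},
\]
the sums being over powers of two. Finally $E(W-W^0)^2\le C(\log k)^{2/3}k^{1/4}\le C\sqrt k$. This proves \eqref{eq:W}. \qed
\end{proof}

Let $\mathcal{K}$ be the closure of the set of all $(\mu,q)$ that arise from triples, with the weak topology for $\mu$. This is a compact metrisable set. With maxima taken over $(\mu,q),(\mu',q')\in\mathcal{K}$, define
\begin{align*}
\rc&=\tfrac12\max\Bigl\{\|q-q'\|:\ \int u\,d\mu=\int u\,d\mu'\Bigr\},\\
\rf&=\tfrac12\max\bigl\{\|q-q'\|:\ \mu=\mu'\bigr\}.
\end{align*}
Since $\int u\,d\mu=(M,m)$, the number $\rc$ is the uncertainty left by the counts. The number $\rf\le\rc$ is the uncertainty left by all observable probabilities. The next theorem shows that the minimax risk passes from the one to the other at the same order of sample size for all shift assumptions.

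\begin{theorem}\label{th:plateau}
Under Assumptions~\ref{as:model} and~\ref{as:matrix}, let $\varepsilon>0$. There are $\delta_0,C>0$ such that for all $\delta\le\delta_0$ and $k\ge2$:
\begin{itemize}
\item[(i)] $R(n,k,\delta)\le\rc+\varepsilon$ if $n\ge C$;
\item[(ii)] $R(n,k,\delta)\le\rf+\varepsilon$ if $n\ge Ck/\log k$.
\end{itemize}
For every $\delta>0$ there is $c>0$ such that for all large $k$:
\begin{itemize}
\item[(iii)] $R(n,k,\delta)\ge\rc-\varepsilon$ if $n\le ck/\log k$;
\item[(iv)] $R(n,k,\delta)\ge\rf-\varepsilon$ for all $n$.
\end{itemize}
\end{theorem}
\begin{proof}
(ii) There are finitely many monomials $f_i$ and a number $\eta>0$ such that on $\mathcal{K}$
\[
\max_i\Bigl|\int f_i\,d(\mu-\mu')\Bigr|\le2\eta\quad\text{implies}\quad\|q-q'\|\le2\rf+\varepsilon.
\]
Otherwise compactness would give two points of $\mathcal{K}$ with equal moments, hence equal profiles, and $\|q-q'\|\ge2\rf+\varepsilon$.

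Estimate the integrals of the $f_i$ by Proposition~\ref{pr:estimate}. The functions $v\mapsto|v|f_i(v/|v|)$ are Lipschitz, so misspecification changes the integrals by at most $C\delta$. If $\delta$ is small and $n\log k/k$ is large, all estimates are therefore accurate to within $\eta$ with probability at least $1-\varepsilon/2$. Collect the $(\mu,q)\in\mathcal{K}$ whose integrals are within $\eta$ of the estimates. Output the centre of the smallest axis-parallel box containing their priors, or any point of $\Delta_K$ if there are none. The error is at most $\rf+\varepsilon/2$ on the good event and at most one otherwise.

(i) Argue in the same way with the coordinate functions as the $f_i$ and $\rc$ in place of $\rf$. Their integrals are estimated by relative frequencies, with expected error at most $n^{-1/2}+\delta$.

(iii) Let $\theta=\min(\delta,1)/8$. Choose two triples with $\|q-q'\|\ge2\rc-\varepsilon$ and $\|m-m'\|<\theta/J$, and let $v,v'$ be their arrays without null points. Write $E_{zj}$ for the matrix with a single one in position $(z,j)$. We form two arrays on a common index set, each made of four groups of matrices:
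\[
\begin{array}{c|cccc}
\text{first}&\ (1-2\theta)v_x\ &\theta v'_{x'}&\ \frac{\theta}{JK}E_{zy}\ &\frac\theta JE_{z,K+1}\\[1ex]
\text{second}&\theta v_x&\ (1-2\theta)v'_{x'}\ &\frac{\theta}{JK}E_{zy}&\ \bigl(\frac\theta J+(1-3\theta)(m_z-m'_z)\bigr)E_{z,K+1}
\end{array}
\]
Here $x$ and $x'$ run through the points of the two triples, $z\in[J]$ and $y\in[K]$. Each array has source mass one and target mass one. Corresponding matrices are positive multiples of each other, and the sums agree. So Proposition~\ref{pr:hide} applies.

Take any splitting of the first array, delete the parts from the last three groups, and divide the rest by $1-2\theta$. This changes the array by $8\theta\le\delta$ in total norm and produces a splitting of $v$. Hence each splitting of the first array describes admissible sampling distributions for a triple with priors $q$. The same holds for the second array and $q'$. Now (F1) and (F2) give $R\ge(\rc-\varepsilon/2)(1-o(1))$ at $n=\lfloor ck/\log k\rfloor$, for suitable $c$. The claim follows because $R$ is non-increasing in $n$.

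(iv) On $\mathbb{S}$, weak convergence of measures of equal mass implies convergence in transport distance. So there are two triples with $\|q-q'\|\ge2\rf-\varepsilon$, and weights $\pi_{xx'}\ge0$ with marginals $|v_x|$ and $|v'_{x'}|$, such that $\sum\pi_{xx'}|u_x-u'_{x'}|\le\delta$. Number the index pairs by distinct $i(x,x')\in[k]$. Split the first array by placing $\pi_{xx'}u_x$ at $(g(x),i(x,x'))$, and the second by placing $\pi_{xx'}u'_{x'}$ at $(g'(x'),i(x,x'))$. The splittings are at distance at most $\delta$. Hence the same sampling distributions are admissible for both, and (F2) applies with $\tau=0$. \qed
\end{proof}

Theorems~\ref{th:rigid} and~\ref{th:plateau} combine to give the main result.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:model} and~\ref{as:matrix}, exactly one of three cases occurs.
\begin{itemize}
\item[(A)] $\rc=0$. For every $\varepsilon>0$ and all small $\delta>0$, the sample size $n(k,\varepsilon,\delta)$ is bounded in $k$.
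\item[(B)] $\rf=0<\rc$. For $0<\varepsilon<\rc$ and each sufficiently small $\delta>0$, it is of exact order $k/\log k$ as $k\to\infty$.
\item[(C)] $\rf>0$. For $\varepsilon<\rf$ and every $\delta>0$, it is infinite for large $k$.
\end{itemize}
If $\M$ is selection-stable, the following statements also hold.
\begin{itemize}
\item[(a)] Let $\M$ be flexible. In case (A), every finite member for which $M$ is attainable is related by prior probability shift. Case (A) occurs for all $M$ if and only if all finite members with linearly independent $P_y$ are related by prior probability shift.
\item[(b)] Suppose $\liminf_kR(n_k,k,\delta)\le\varepsilon$ for some $\varepsilon,\delta>0$ and $n_k=o(k/\log k)$. Let $\kappa,H>0$. Then $\|q^{\mathrm{AC}}-q(Q)\|\le H\varepsilon$ for all finite members for which $M$ is $\kappa$-attainable, except those whose target priors lie in a set of $(K-1)$-dimensional volume at most $CH^{-(K-1)}$. Here $C$ depends only on $M$ and $\kappa$.
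\end{itemize}
\end{theorem}
\begin{proof}
The three cases follow from Theorem~\ref{th:plateau}. The finite members form a shift assumption, which inherits flexibility and selection-stability. It has a counting rule with error $\rc$: map $m$ to the centre of the smallest box containing the priors of all triples with counts $m$.

So Theorem~\ref{th:rigid}(ii) gives the first claim of (a). For the `only if' part, choose $M$ as in the proof of Corollary~\ref{co:robust}. For the `if' part, \eqref{eq:AC} shows that $q$ is a fixed linear function of $m$ on all triples, and hence on $\mathcal{K}$.

In (b), Theorem~\ref{th:plateau}(iii) gives $\rc\le\varepsilon$. By \eqref{eq:AC}, an error above $H\varepsilon$ implies $D^*>H\varepsilon/C_M$. By Theorem~\ref{th:rigid}(i), the corresponding priors are covered by $C(H\varepsilon)^{-(K-1)}$ balls of radius $2\varepsilon$. \qed
\end{proof}

Part (b) is an optimality property of the adjusted count. Whatever accuracy can be guaranteed with $o(k/\log k)$ observations, under whatever selection-stable assumption, the adjusted count achieves it up to a constant factor for most target priors. It does so without knowing the assumption.

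\begin{example}
Let $K=2$ and consider covariate shift with $Q_X\le BP_X$, where $B\ge2$. The priors are a continuous function of the profile, so $\rf=0$. The possible target confusion matrices are all matrices $M'$ of total mass one with $0\le M'\le BM$, since each is realised by a member in which $Y$ is a function of $X$. For given counts, $M'_{z1}$ ranges over an interval of length
\[
\min\{m_z,\ BM_{z1},\ BM_{z2},\ B(M_{z1}+M_{z2})-m_z\}.
\]
Summing over $z$ and maximising over $m$ gives $\rc=\frac12\min(1,Be)$, where $e=\sum_z\min(M_{z1},M_{z2})$ is the smallest source error rate obtainable from the classifier's output. So case (B) occurs as soon as $e>0$. If $Be\ge1$, no estimator with $o(k/\log k)$ observations has a smaller limiting worst-case error than the constant guess $(\frac12,\frac12)$. \qed
\end{example}

\section{Shift Assumptions that Hold Exactly}
\label{se:exact}

The difficulty is not created by the allowance for misspecification. For $\delta=0$ a bounded sample size still requires an exact counting rule, and the threshold $k/\log k$ persists unless the assumption is linear in the sense of (ii) below.

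\begin{theorem}\label{th:exact}
Under Assumptions~\ref{as:model} and~\ref{as:matrix}, the following statements hold for some $c>0$ and all large $k$.
\begin{itemize}
\item[(i)] If the finite members have no counting rule with error zero, then $R(n,k,0)\ge c$ for $n\le c\sqrt k$.
\item[(ii)] Suppose that $\M$ is closed under those selections $s$ of Definition~\ref{de:props} which depend on $x$ only. Suppose also that $M$ is attainable for a finite member in which some $Q_y$ is not a linear combination of $P_1,\ldots,P_K,Q_X$. Then for all $n$,
\begin{equation}\label{eq:rate}
R(n,k,0)\ge c\,\min\Bigl(1,\ \frac1{\sqrt n}+\frac k{n\log k}\Bigr).
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
(i) There are two triples with equal counts and different priors, each with at most $S$ points. Split every point into $\lfloor k/S\rfloor$ equal parts and permute each set $\{z\}\times[k]$ uniformly at random. Some two of the $2n$ observations fall on the same point with probability at most $2n^2/\lfloor k/S\rfloor$. Outside this event, the data can be coupled with the sequence of classifier outputs and source labels, supplied with distinct random second coordinates within each $\{z\}\times[k]$. The law of the latter depends on $(M,m)$ only. Now apply (F2).

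(ii) Let $\gamma\ge\kappa$ have confusion matrix $M$. By linear algebra there is a function $h$, bounded by $\kappa/2$, whose integrals under $P_1,\ldots,P_K,Q_X$ vanish while $\int h\,dQ_y\ne0$. Append the output $z$ of $\gamma$ to obtain a triple with array $v$, and put $\psi(x,z)=h(x)/\gamma_z(x)$. Then $|\psi|\le\frac12$ pointwise and $\sum\psi v=0$. For $t\in[0,1]$, selection by $1+t\psi$ gives a triple whose $y$-th target prior differs from the original one by $tJ\int h\,dQ_y$.

The Kullback--Leibler divergence of the resulting data from the original data is at most $nt^2/2$. Pinsker's inequality and (F2), with $t=n^{-1/2}$, give $R\ge cn^{-1/2}$.

For the other term, write the two arrays as
\[
(1-t)v+tv\qquad\text{and}\qquad(1-t)v+t(1+\psi)v.
\]
Put the common part $(1-t)v$ on fixed points. On the remaining points use $t$ times the random splittings of $v$ and $(1+\psi)v$ from Proposition~\ref{pr:hide}. Their effective intensity is $2nt$ when the data have intensity $2n$. So for $t=\min(1,ck/(n\log k))$ the laws of the Poisson data are at distance $o(1)$, uniformly in $n$. For $n\ge20$, (F1) and (F2) give $R\ge ct$. Smaller $n$ are covered by monotonicity. \qed
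\end{proof}

\begin{corollary}\label{co:exact}
(i) Let $\M$ be selection-stable. Suppose that $M$ is attainable for a finite member in which $Q_y$ is not a multiple of $P_y$ for at least two classes $y$. Then \eqref{eq:rate} holds.

(ii) Let $\M=\M_{F,B}$ with non-constant $F$, and let all entries of $M$ be positive. Then for large $k$ and all $n$, the risk $R(n,k,0)$ is of the exact order given in \eqref{eq:rate}.
\end{corollary}
\begin{proof}
(i) Let $y,y'$ be two such classes, and take $(P^\circ,Q^\circ)$ from Lemma~\ref{le:signs}. Suppose $Q^\circ_y=\sum_ja_jP^\circ_j+bQ^\circ_X$. Comparing the coefficients of $\xi_y$ and of $\xi_{y'}$ gives $(1-b)Q_y=a_yP_y$ and $-bQ_{y'}=a_{y'}P_{y'}$. The first equation forces $b=1$ and the second $b=0$. This contradiction shows that Theorem~\ref{th:exact}(ii) applies.

(ii) For $u\in\mathbb{S}$ let $\bar u\in\mathbb{R}^K$ consist of its first $K$ column sums. Then $q=\int(1-|\bar u|)F(\bar u/|\bar u|)\,d\mu$, and $|\bar u|\ge1/(1+B)$ on the support of $\mu$. After a smooth cut-off near $\bar u=0$, Proposition~\ref{pr:estimate} and the trivial bound $R\le1$ give the upper bound.

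Selection by a function of $x$ changes neither the posteriors nor the density ratio, so it preserves $\M_{F,B}$. Take two points of small source mass whose posteriors have different images under $F$, and let $\gamma$ be uniform there. Their contribution to the confusion matrix is entrywise smaller than $M$. Supply each column of the remainder by one point belonging purely to the class concerned. Then $M$ is attainable.

Append a fair sign $\xi$ and let $Q_X=(1+\beta\xi)P_X$, with $0<\beta<\min(1,B-1)$. Suppose $Q_y=\sum_ja_jP_j+bQ_X$. Comparing the coefficients of $\xi$ shows that the target posterior of class $y$ equals $b$ everywhere. This fails for some $y$, so Theorem~\ref{th:exact}(ii) gives the lower bound. \qed
\end{proof}

\section{Discussion of Theorem~\ref{th:main}}
\label{se:discuss}

None of the three hypotheses in the characterisation of prior probability shift can simply be dropped.
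\begin{itemize}
\item \emph{Flexibility.} An assumption that prescribes the target priors needs no data. Theorem~\ref{th:rigid}(i) shows that, for an exact rule, departures from the mixture model are confined to countably many values of the priors.
\item \emph{Selection-stability.} Prior probability shift followed by a known invertible label noise is flexible and has an exact counting rule. Its observable distributions are those of prior probability shift, in line with the first part of Theorem~\ref{th:rigid}(ii).
\item \emph{Attainability.} With an error-free classifier, counting is exact whenever $Q\ll P$.
\end{itemize}

Tasche \cite{Tasche22} fixed the assumption and characterised the reductions of the covariates that preserve it. Theorem~\ref{th:rigid} exchanges these roles. Theorem~\ref{th:plateau} then extends the conclusion from counting rules to all estimators, including importance weighting, distribution matching and representations learned from both samples.

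The threshold $k/\log k$ is familiar from the estimation of particular functionals of discrete distributions (Valiant and Valiant \cite{VV}; Wu and Yang \cite{WuYang}; Jiao et al.~\cite{Jiao}; Han et al.~\cite{Han}). Poissonisation, moment matching and polynomial bias correction are taken from that literature. Valiant \cite{PValiant} gave general lower bounds of order $k^{1-o(1)}$ for symmetric properties, and Canonne et al.~\cite{Canonne} showed how tolerance moves the complexity of identity testing from $\sqrt k$ to $k/\log k$. Taylor expansion with independent subsamples, as in Proposition~\ref{pr:estimate}, was used by Koltchinskii and Li \cite{KL}. The argument for Theorem~\ref{th:exact}(i) is in the spirit of Robins and Ritov \cite{RR}.

The closest statistical results concern the average treatment effect with discrete covariates, a near relative of the covariate shift case. Zeng et al.~\cite{Zeng} proved a lower bound of the order \eqref{eq:rate} for that functional, and Tan and Syrgkanis \cite{TS} report a matching estimator. We therefore claim no novelty for this rate under covariate shift itself. What is new here is that the same threshold governs all shift assumptions, and that the assumptions which escape it can be identified.

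The results have limits. They are worst-case statements for covariate spaces with no known structure beyond the classifier. Assumptions involving smoothness or designated covariates need not satisfy Assumption~\ref{as:model}. The constants depend on the shift assumption, and the estimators of Theorem~\ref{th:plateau} need not be efficiently computable. Finally, we do not claim a trichotomy for $\delta=0$. For selection-stable assumptions in which only one class changes its distribution, Corollary~\ref{co:exact}(i) does not apply, and we have only the bound $\sqrt k$.

\section{Conclusions}
\label{se:conc}

The fragility of covariate shift is the general rule. Among flexible and selection-stable assumptions, only prior probability shift allows the class priors to be read off an imperfect classifier. It is also the only one for which the required sample size does not grow with the covariate space. If slight misspecification must be tolerated, every other assumption needs of the order of $k/\log k$ observations or does not admit uniformly accurate estimation at all.

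A search for a new invariance assumption with the convenience of the adjusted count therefore cannot succeed within this class. Further gains must come from structural knowledge of the covariates. How much such knowledge is needed is a natural next question.

\end{document}
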